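# Discrete Independent Set of Fat Pentagons is α(n)/log α(n)-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Discrete Independent Set problem we are given n regions and a set of points in the plane, and must select as many regions as possible so that no point lies in two of them. For fat convex polygons of similar size with a bounded number of sides, known results give an O(α(n))-approximation, where α is the inverse Ackermann function. We show that once five sides are allowed, the approximability threshold is Θ(α(n)/log α(n)). A randomized polynomial-time algorithm attains this ratio, and none does asymptotically better unless NP ⊆ BPTIME(n^{O(log\* n)}).

Under the same assumption we find infinitely many further thresholds. No two are polynomially related, and all lie far below the log\* n threshold of Asymmetric k-Center. For the regions under curves that pairwise cross at most 2t+3 times, where t ≥ 1, the threshold is 2^{(1+o(1))α(n)^t/t!}. Assuming that NP has no randomized quasi-polynomial algorithms, we also determine the quasi-polynomial-time threshold for every number s ≥ 4 of crossings. These bounds match up to a constant factor for s = 4, 5, and up to a factor 1+o(1) in the exponent for s ≥ 6.

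## 1. INTRODUCTION

An instance of Discrete Independent Set, also called geometric set packing, is a family of n regions in the plane together with a finite point set P. A *packing* is a subfamily in which no two regions contain the same point of P. The task is to find a largest packing or, in the weighted version, a heaviest one.

For unrestricted regions the problem is as hard as independent set in graphs [10]. Chan and Har-Peled [6] gave an O(u(n))-approximation whenever the union of any m regions has complexity O(m·u(m)). Their algorithm has been extended to capacities [10] and to regions with several parts [7]. In several basic cases u is unbounded but grows extremely slowly, because it is governed by Davenport–Schinzel sequences.

Let A₁(x) = 2x, and let A_{r+1}(x) be the result of applying A_r to 1 a total of x times. Then α(n) is the least r with A_r(r) ≥ n. Logarithms are to the base 2. A sequence has *order s* if it has no subsequence abab… of length s+2 with a ≠ b. A *run* is a maximal stretch of equal symbols. Let λ_s(m) be the largest number of runs in a sequence of order s over m symbols, and put β_s(n) = max_{m≤n} λ_s(m)/m. Then β₁, β₂ ≤ 2, and by [12, 1, 18, 19],

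β₃ = Θ(α),  β₄ = Θ(2^α),  β_s = 2^{(1+o(1))α^t/t!} for s ≥ 5,  (1)

where α = α(n) and t = ⌊(s−2)/2⌋. The algorithm of [6] has ratio O(β₃) for fat convex polygons of similar size with boundedly many sides. It has ratio O(β_s) for the regions under curves that pairwise cross at most s times.

Such ratios look like artifacts of the analysis. The published lower bounds that we know for regions of near-linear union complexity give only APX-hardness [5, 10]. However, Chuzhoy, Guha, Halperin, Khanna, Kortsarz and Naor [8] proved that the similarly suspicious log\* n ratio for Asymmetric k-Center is inherent. Their result raises the question of how far down the thresholds of natural problems go, and how many of them there are. We show that geometric packing alone has infinitely many below log\* n. For recent threshold results on geometric stabbing, which also draw on extremal constructions, see [9].

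### 1.1 Our results

Put τ₂ = 1 and τ_s = β_s/log β_s for s ≥ 3. Thus

τ₃ = Θ(α/log α),  τ₄ = Θ(2^α/α),  τ_s = 2^{(1+o(1))α^t/t!} for s ≥ 5.

Algorithms may be randomized, and their ratios refer to the expected value. Call a problem *τ_s-hard* if, unless NP ⊆ BPTIME(n^{O(log\* n)}), no polynomial-time algorithm achieves the following ratio for all large n:

- ετ_s, for some constant ε > 0, when s = 3, 4;
- τ_s^{1−ε}, for any constant ε > 0, when s ≥ 5.

**Theorem 1.1.** *Fix c ≥ 5 and ρ ≥ 4. Consider convex polygons with at most c sides, each containing a disk of radius 1 and having diameter at most ρ. Discrete Independent Set for these polygons has a polynomial-time O(α(n)/log α(n))-approximation, and it is τ₃-hard.*

In contrast, fat triangles of similar size admit a constant factor [10]. Our hard pentagons can all be made arbitrarily close to a single equilateral triangle.

The *shadow* of a curve is the set of points on or vertically below it. An *s-crossing family* consists of graphs of continuous piecewise linear functions on a common interval, any two of which meet in at most s points.

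**Theorem 1.2.** *Fix s ≥ 3.*

*(a) If each region is the union of two shadows from an s-crossing family, the problem has a polynomial-time O(τ_s)-approximation and is τ_s-hard.*

*(b) If each region is a single shadow from an s-crossing family, the problem has a polynomial-time O(τ_s)-approximation. Its unweighted version has a quasi-polynomial-time O(τ_{s−1})-approximation. For s ≥ 4 it is τ_{s−1}-hard.*

The polynomial-time algorithms allow weights, and the lower bounds do not need them. The lower bounds extend to quasi-polynomial algorithms unless NP ⊆ BPTIME(n^{polylog n}). The weaker assumption NP ⊄ BPP already excludes every constant ratio in all the hard cases.

For odd s ≥ 5 we have τ_s = τ_{s−1}^{1+o(1)}, so part (b) also determines the polynomial-time threshold to that accuracy. For even s we match the lower bound only in quasi-polynomial time.

### 1.2 Techniques

Hazan, Safra and Schwartz [13] prove hardness of set packing by giving each variable a gadget whose sets are colored by labels. An expansion property forces every large packing in the gadget to be almost monochromatic. The extremal Davenport–Schinzel constructions are one-dimensional and recursive, and they offer no such expansion.

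We replace expansion by counting. In our gadgets each set has at least k points and two sets share few points. The Kleitman–Winston method [14] then covers all packings of a gadget by a small number of small containers. Each object of our instance takes part in two copies of the gadget, and the copies are joined at random according to a label cover instance. A union bound over containers gives a gap of Ω(k/log k). This step resembles the random sparsification of constraint systems in [15, 16].

For polygons, the gadget is a colored version of the segment construction of Wiernik and Sharir [22] and Shor (see [21]), and k = Θ(α(n)). The two short sides of a pentagon lie in two different copies. For curves, attaching a second copy could add two crossings to a pair. We arrange the random joins so that it adds only one, and our quasi-polynomial algorithm shows that this remaining loss is necessary.

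The algorithms gain a logarithmic factor over [6] by sampling down to a triangle-free conflict graph, an idea that goes back to [2]. They then apply a process of Martinsson and Steiner [17].

### Organization

Section 2 turns an abstract gadget into a hardness result. Sections 3 and 4 supply the gadgets and their embeddings, for pentagons and for curves respectively. Section 5 gives the algorithms.

## 2. A HARDNESS RESULT FOR PACKING PAIRS

Fix a constant C ≥ 1, on which hidden constants may depend. A *(q,k)-gadget* is a set R of M = qN *roles*, where N ≥ k, with exactly N roles of each color in Z_q. It comes with a list of subsets of R, called *blocks*, such that:

- **(G1)** the roles of a block have distinct colors;
- **(G2)** every role lies in at least k blocks;
- **(G3)** there are at most CkN blocks;
- **(G4)** any two roles lie together in at most C blocks.

An instance of *Pair Packing* has a number of *left copies* and *right copies* of a gadget. A *slot* is a role in a copy. An *object* consists of a left slot and a right slot. We regard it as the set of those blocks, in its two copies, that contain one of its slots. A packing is a family of disjoint objects.

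**Theorem 2.1.** *There is an absolute constant c₀ ≥ 1 such that the following holds for all large k. Given a 3SAT formula φ of size ν and a (q,k)-gadget with q ≥ k^{c₀}, one can construct a Pair Packing instance and a number Z in randomized time ν^{O(log q)}·M^{O(q⁵)}, so that with probability at least 0.9:*

- *if φ is satisfiable, there is a packing of size Ω(Z);*
- *if φ is unsatisfiable, every packing has size O(Z·(log q)/k).*

*Moreover, every copy has a **position**, which is a word over R, and the following always holds.*

**(P)** *Two objects share at most one copy. If they share a copy and use distinct roles r, r′ in it, then the positions of their other copies first differ at a coordinate where they read r and r′, respectively.*

### 2.1 Containers

Two roles are *neighbors* if they share a block. A set of roles is *independent* if it contains no two neighbors.

**Lemma 2.1.** *For q ≥ k and k large, there are exp(O(N(log² q)/k)) subsets of R, called containers, each of size at most 3CN, such that every independent set lies in a container.*

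*Proof.* Let W ⊆ R with |W| > 2CN, and put d_B = |B ∩ W| for each block B. By (G2) and (G3), Σ d_B ≥ k|W| and the average of d_B exceeds 2. Convexity gives

Σ d_B(d_B − 1) ≥ k|W|²/(2CN).

By (G4), some role of W has at least θ|W| neighbors in W, where θ = k/(2C²N).

Given an independent set I, run the procedure of [14]. Start with W = R and T = ∅. While |W| > 2CN, remove from W a role r with the most neighbors in W, breaking ties by a fixed order. If r ∈ I, add r to T and remove its neighbors from W as well.

At the end I ⊆ T ∪ W, and we take T ∪ W as the container. By (G2) and (G3) we have |T| ≤ |I| ≤ CN, so its size is at most 3CN.

The final set T determines the whole execution. Each addition to T shrinks |W| by a factor of at most 1−θ, so |T| ≤ f := ⌈(ln q)/θ⌉. We have N/k ≤ f = O(N(log q)/k). The number of possible sets T is therefore at most (eqN/f)^f ≤ (eqk)^f. ∎

### 2.2 The Pair Packing hardness

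We use label cover in the following form.

**Theorem 2.2** ([3, 20, 11]). *There is a constant γ ∈ (0,1) with the following property. For q ≥ 7, a formula φ of size ν can be transformed in time ν^{O(log q)} into a regular bipartite graph (U,V,E) with |U| = |V| and a relation π_e ⊆ Z_q × Z_q on each edge. If φ is satisfiable, some labeling of the vertices satisfies every edge. Otherwise no labeling satisfies more than a fraction q^{−γ} of the edges.*

This is the ℓ-fold repeated clause–variable game for Gap-3SAT(5), with ℓ = ⌊log₇ q⌋. Replacing each vertex by as many clones as its degree makes the graph regular and preserves the value. We set c₀ = 3/γ.

Let h = q⁵. There is a left copy for each tuple (u,x,ω,i), where u ∈ U, x ∈ R^h and, for some j ∈ [h], ω ∈ R^{j−1} and i ∈ [M^{h−j}]. Its position is x. The index i serves only to give each j the same number of copies. Right copies (v,y,ω,i), with v ∈ V and position y, are defined in the same way. Each side has Γ = |U|hM^{2h−1} copies. Put Z = ΓN and μ = ⌊Z/200⌋.

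We perform q²μ independent *trials*. A trial chooses uniformly an edge uv, words x,y ∈ R^h, levels j,j′ ∈ [h], and indices i ∈ [M^{h−j}] and i′ ∈ [M^{h−j′}]. It selects two slots:

- the role y_j in the left copy (u, x, y₁…y_{j−1}, i);
- the role x_{j′} in the right copy (v, y, x₁…x_{j′−1}, i′).

If the colors of these roles satisfy π_{uv}, the two slots form an object. Duplicate objects are discarded. Each selected slot is uniform among the qZ slots of its side.

The two copies of an object determine x, y, j and j′, and hence the object. If an object uses role r in a copy whose third entry is ω, the position of its other copy begins with ωr. This proves (P).

**Lemma 2.2 (Yes-Instance).** *If φ is satisfiable, then with probability at least 0.9 there is a packing of size at least μ/2.*

*Proof.* Fix a labeling that satisfies every edge. Call a slot *correct* if its color is the label of the vertex of its copy. Call a trial correct if both its slots are correct. This has probability 1/q², and every correct trial yields an object. By Chebyshev's inequality, at least 3μ/4 trials are correct with probability 1−o(1).

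Condition on a particular correct left slot, in a copy with vertex u and position x. The trial is then correct with probability g, where g is the average, over the neighbors v of u, of the fraction of letters of x whose color is the label of v. By convexity, the mean of g² over the Z correct left slots is at most 1/q² + 1/(qh) ≤ 2/q². Two given trials are therefore both correct and share their left slot with probability at most

Z·(2/q²)/(qZ)² = 2/(q⁴Z).

The same bound holds on the right. So the expected number of pairs of correct trials that share a slot is at most 2μ²/Z ≤ μ/100. With probability at least 0.96 there are at most μ/4 such pairs.

Delete one trial from each such pair. The remaining correct trials use distinct slots, and within each copy they use a single color. By (G1) they form a packing. ∎

**Lemma 2.3 (No-Instance).** *If φ is unsatisfiable, then with probability at least 0.9 every packing has size O(Z(log q)/k).*

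*Proof.* Fix a container for every copy, and call a slot *allowed* if its role lies in the container of its copy. We first bound the probability that a trial yields an object with both slots allowed.

For fixed x, y and u, let p_u(a) be the probability, over j and i, that the left slot is allowed and has color a. Put P_u = Σ_a p_u(a). Define p_v and P_v symmetrically. A vertex w is *light* for (x,y) if P_w ≤ 4C/q.

Fix u and x, and let y be random. Then hP_u = Σ_j ξ_j, where ξ_j ∈ [0,1] is the probability over i that the slot at level j is allowed. The variable ξ_j depends only on y₁,…,y_j. The copy does not depend on y_j, so

E[ξ_j | y₁,…,y_{j−1}] ≤ 3CN/M = 3C/q.

The differences ξ_j − E[ξ_j | y₁,…,y_{j−1}] are uncorrelated, with mean 0 and variance at most 1. By Chebyshev's inequality, u fails to be light with probability at most q²/h = q⁻³. The same holds for each v.

Now fix x and y. Label the vertices independently, giving each light vertex w the label a with probability at least p_w(a)·q/(4C). The soundness of label cover implies

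E_{uv} [ 1(u and v are light) · Σ_{(a,b)∈π_{uv}} p_u(a)p_v(b) ] ≤ (4C/q)²·q^{−γ}.

Given uv, x and y, the two slots of a trial are independent. Hence a trial yields an object with both slots allowed with probability at most 16C²q^{−γ−2} + 2q⁻³. The number of such trials is binomial, with mean m₀ = O(q^{−γ}Z).

Let t = ⌈C′Z(log q)/k⌉ for a constant C′ ≥ 1. Since k ≤ q^{γ/3}, this number reaches t with probability at most

(e·m₀/t)^t ≤ q^{−γt/2}.

By Lemma 2.1 there are exp(O(Z(log² q)/k)) ways to choose the 2Γ containers. For large C′, the union bound shows that with probability at least 0.9 no choice allows t objects. The roles that a packing uses in any one copy are independent, so every packing is allowed by some choice. ∎

This proves Theorem 2.1.

## 3. HARDNESS FOR FAT PENTAGONS

### The gadget

We need a gadget whose roles are segments and whose blocks are represented by points in their shadows. The recursion below follows Wiernik and Sharir [22] and Shor [21]. We add to it the blocks of size about q and their coloring.

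A *configuration* consists of finitely many non-vertical segments and *marked points* with distinct abscissae. Each marked point is either an *apex* or a *block point*. The left endpoint of every segment is an apex. The segments starting at an apex have distinct slopes and form its *fan*, which may be empty. We require that no apex lies in the shadow of a segment of another fan, and that no block point lies on the boundary of a shadow. The *block* of a block point is the set of segments whose shadows contain it.

List the slopes of a fan as a₀ > a₁ > …, and call the numbers a_t − a_{t+1} its *gaps*. A configuration is *K-spread* if in every fan each gap exceeds K times the preceding one. Number the fans 0, 1, … from left to right, and give segment t of fan r the color r+t mod q.

Let q ≥ 4 be even. Define F(0,j) = 1 and, for i,j ≥ 1,

F(i,0) = q+1,  F(i,j) = F(i,j−1)·F(i−1, F(i,j−1)).

All these numbers are congruent to 1 modulo q, and F(i,j) ≥ q+1 for i ≥ 1.

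**Lemma 3.1.** *For all i,j ≥ 0 and K ≥ 1 there is a K-spread configuration G(i,j), with F(i,j) fans of j segments each, such that:*

*(a) every segment lies in exactly i blocks, and every block has between q/2 and q segments;*

*(b) any two segments lie together in at most one of all the fans and blocks;*

*(c) the segments of a block have distinct colors.*

*Proof.* We use lexicographic induction on (i,j), for all K at once. For i = 0 take a single K-spread fan. For i ≥ 1 and j = 0 take q+1 empty fans.

Let i,j ≥ 1 and F = F(i,j−1). Take a K-spread G(i,j−1), and call it the *inner* configuration. A shear (x,y) ↦ (x, y+Lx) preserves shadows and gaps. Taking L large, we may assume that the marked points rise from left to right, and that every slope is positive and exceeds K times every gap. Let b₀ < … < b_{F−1} be the heights of the apexes.

Choose K′ ≥ 1 larger than every ratio (b_{t+2}−b_{t+1})/(b_{t+1}−b_t). Take a K′-spread G(i−1,F), and call it the *outer* configuration. We replace the apex of each outer fan by a small copy of the inner configuration, in three steps. Fix an outer fan with slopes a₀ > … > a_{F−1}, and put its apex at the origin.

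*Step 1: new block points.* By the choice of K′, the quotients (b_{t+1}−b_t)/(a_t−a_{t+1}) strictly decrease in t. So the points (a_t,b_t) lie on the graph of a strictly concave function. Let ℓ_t be the line y = a_t·x + b_t.

Partition {0,…,F−1} into intervals of sizes between q/2 and q. The first and last lines of an interval cross at a positive abscissa. By concavity, a point slightly below this crossing lies strictly below the lines of the interval and strictly above all the other lines. Choose one such block point for each interval, with distinct positive abscissae.

*Step 2: new fans.* Compress the inner configuration by (x,y) ↦ (ηx,y). Attach to its apex t a rightward ray of slope a_t. For small η > 0 the following hold.

- The new block points lie to the right of the inner configuration, and below exactly the intended rays. Indeed, the line of ray t tends to ℓ_t as η → 0.
- The shadow of ray t contains no inner marked point other than apex t. The marked points to its right are higher by a fixed amount, while the ray changes height by O(η) over their range.
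- Adding ray t to fan t leaves that fan K-spread, with the ray last. The inner slopes have been multiplied by 1/η, and the least of them exceeded K times every gap.

*Step 3: shrinking.* Scale this picture about the origin by ε > 0. Replace ray t by segment t of the outer fan, translated so that it starts at inner apex t. Do this for every outer fan.

As ε → 0, the inner segments and marked points of each picture converge to its outer apex, and the translations tend to zero. For small ε, each translated segment therefore extends past its own picture and acts there as its ray did. The requirements on the outer configuration give two further facts. The outer block points keep their blocks. Also, the marked points of a picture avoid the shadows of all segments belonging to other pictures or other outer fans. The result is a K-spread configuration with F(i,j) fans of j segments each.

Inner segments keep their i blocks, and each outer segment gains one block. This gives (a).

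For (b), two inner segments of the same copy share exactly what they shared before, and those of different copies share nothing. An inner and an outer segment share at most a fan. Two outer segments share no new fan. They share a new block only if they were in the same outer fan, and then they share no other block.

For (c), fan t of the copy at outer fan r receives the number rF+t ≡ r+t (mod q). All colors of that inner copy are thus shifted by r. Segment t of outer fan r becomes segment j−1 of its new fan, so all outer colors are shifted by j−1. Hence every old block keeps distinct colors. A new block consists of at most q consecutive segments of one outer fan, so its colors are distinct too. ∎

For q ≥ k, the configuration G(k,q) is a (q,k)-gadget with C = 2 and N = F(k,q). Each fan contains each color once, and there are at most kqN/(q/2) = 2kN blocks.

### The size of the construction

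**Proposition 3.1.** *F(i,j) ≤ A_{2i+2}(z), where z = max(j, q+1).*

*Proof.* We use induction on i, the case i = 0 being trivial. Let r = 2i ≥ 2. For y ≥ q+1 we have

y·F(i−1,y) ≤ A_r(y)² ≤ A_r(A_r(y)).

Applying this j times, starting from q+1, gives F(i,j) ≤ A_{r+1}(2j+q+1) ≤ A_{r+1}(3z). Since z ≥ 5, we have 3z ≤ 2^{z−1} ≤ A_{r+2}(z−1). Hence A_{r+1}(3z) ≤ A_{r+2}(z). ∎

For a formula of large size ν, let k = ⌊α(ν)/3⌋, and let q be the least even integer with q ≥ k^{c₀}. Put A = A_{2k+3}. Since q+1 ≤ A(k), the proposition gives N ≤ A(k+1). Moreover 2^{A(x)} ≤ A(x+1) and A(2k+3) < ν. So N is at most the (k+2)-fold iterated logarithm of ν. In particular M ≤ N² ≤ log log log ν.

We also need rational coordinates. Perturb the block points so that none has the abscissa of a segment endpoint. From now on, only this property and the blocks matter. They are guaranteed by a satisfiable system of poly(M) strict inequalities of degree at most two, with bounded integer coefficients. Such a system has a rational solution of bit length 2^{poly(M)} [4]. Exhaustive search therefore finds a rational gadget in time polynomial in ν.

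### The reduction

Apply Theorem 2.1 to this gadget. Scale the gadget into the unit square, and let δ > 0 be the least horizontal distance between a block point and an endpoint. Choose a rational ε with 0 < ε < min(δ/2, 1/10) and ε|a| < 1/2 for every slope a.

Number the left copies 1,…,Γ and the right copies L+1,…,L+Γ, where L is a large constant multiple of Γ. Let T_z(x) = z² − 2zx be the tangent to the parabola y = −x² at z. Draw copy z using the map

(x,y) ↦ (z+εx, T_z(z+εx) + ε²y).

Let P consist of the block points of all copies. For each object, join the right endpoint of its left segment to the left endpoint of its right segment by a *connector*. Its region is the shadow of the resulting chain of three segments.

Finally, apply (x,y) ↦ (x/L, y/L³), then the projective map (x,y) ↦ (x,1)/(1−y), and take closures.

### Analysis of the reduction

**Lemma 3.2.** *Each region is a convex pentagon that contains exactly the block points of its object. As L/Γ grows, all the pentagons approach the triangle with vertices (0,0), (0,1) and (1,1).*

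*Proof.* First consider the picture before the last two maps. Fix a copy z, and measure heights relative to T_z. The points of copy z have heights in [0,ε²], and its segments have slopes in (−1/2,1/2).

A point of another copy, with abscissa x, has |x−z| ≥ 0.9. Its height is at most 2ε² − (x−z)² < 0. So a connector leaving copy z descends at a rate of at least

((x−z)² − 2ε²)/(|x−z| + ε) > 1/2,

where x is the abscissa of its other end. Applying this at both ends shows that each chain is concave, with two proper corners.

No block point lies in the shadow of a connector. If the connector ends in copy z, then at the abscissa of any block point of that copy within its range, its height is at most ε² − εδ/2 < 0. If it does not end in copy z, both its endpoints lie below T_z, and so does the whole connector. Thus each region contains exactly the intended points.

The projective map is injective on the half-plane y < 1 and preserves convexity there. It sends downward rays to segments ending at the origin. Each region therefore becomes a convex pentagon with the origin as its fifth vertex, and the incidences do not change. As L/Γ grows, the left segment tends to (0,1) and the right segment tends to (1,1). ∎

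A rational affine map takes this triangle close to an equilateral triangle of inradius 1.1, whose diameter is less than 3.9. For a large constant L/Γ, every pentagon then contains a disk of radius 1 and has diameter at most 4.

The reduction takes time ν^{O(log q)} ≤ ν^{O(log\* ν)}. The number n of pentagons therefore satisfies α(n) ≤ α(ν)+1. The gap is Ω(k/log q) = Ω(α(n)/log α(n)). An algorithm whose ratio is a small enough constant times this gap would, after repetition, decide φ with bounded error. This proves the lower bound of Theorem 1.1.

The same reduction applies to quasi-polynomial algorithms. With a fixed gadget it runs in polynomial time, which excludes every constant ratio unless NP ⊆ BPP.

## 4. HARDNESS FOR CURVES WITH FEW CROSSINGS

A family of subsets of a linearly ordered ground set is a *system of order s* if no two members A and B have s+2 points that, in increasing order, lie alternately in A∖B and B∖A.

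**Proposition 4.1.** *The shadows of an s-crossing family induce a system of order s on any point set sorted by abscissa. Conversely, every system of order s can be realized in this way in polynomial time.*

*Proof.* An alternation of length s+2 forces s+1 crossings, which proves the first claim.

For the converse, rank the sets so that A is above B when the first point of their symmetric difference lies in A. Process the points p = 1, 2, … in order. At each point, move the sets containing p to the top, preserving the relative order within both groups. Use the resulting ranks as heights at abscissa p, place p between the two groups, and interpolate linearly. Two curves cross only when the symmetric difference switches from one set to the other, which happens at most s times. ∎

**Proposition 4.2.** *Split the alphabet of a sequence of order s into two parts. If the two induced subsequences have r₁ and r₂ runs, the whole sequence has at most (s+1)(r₁+r₂) runs.*

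*Proof.* Cut the sequence at the start of every run of either subsequence. Each piece has at most two symbols, and hence at most s+1 runs. ∎

**Lemma 4.1.** *Fix σ ≥ 3 and C = max(120, σ+1). For large m, put β = λ_σ(m)/m and q = ⌈β^{c₀}⌉. In time 2^{poly(m)} one can find a (q,k)-gadget with poly(m) roles, where k ≤ β and k = Ω(β/β_{σ−2}(q)). Its blocks are ordered so that the roles, viewed as sets of blocks, form a system of order σ.*

*Proof.* Take a sequence of order σ on m symbols, of length βm and without immediate repetitions. Cut it greedily into *windows* with q distinct symbols each, except that the last may have fewer. Let D be the number of incidences between symbols and windows. Since D ≥ m ≥ q, there are at most 2D/q windows.

We bound D from below by the standard classification of occurrences (see [21]). A symbol is *extreme* in a window that contains its first or last occurrence. There are at most 2m such incidences. The other symbols of a window occur both before and after it, so inside it they form a sequence of order σ−2. Proposition 4.2 gives

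βm ≤ (σ+1)·(2m·β_σ(q) + D·β_{σ−2}(q)).

By (1), β_σ(q) = o(β). Hence κ := ⌊D/(2m)⌋ is Ω(β/β_{σ−2}(q)). Also κ ≤ β/2.

Split the windows of each symbol into consecutive groups of κ, discarding the remainder, and treat each group as a new symbol. This gives at least D/(2κ) new symbols. Color them independently and uniformly from Z_q. An incidence *survives* if no other symbol of its window has the same color. This has probability at least (1−1/q)^{q−1} ≥ 1/e.

Fix a coloring in which at least a fraction 1/e of the incidences survive, and put k = ⌈κ/6⌉. At least a fraction 1/e − 1/6 > 1/5 of the symbols have k or more surviving incidences. Keep only these symbols, and let N be their number. Then N ≥ D/(10κ) ≥ m/5 ≥ k. Each window defines a block, consisting of the kept symbols that survive in it.

Concatenate q disjoint copies of this structure, one for each cyclic shift of the colors. Each color now has N roles, and (G1) and (G2) hold. There are at most 2D ≤ 120kN blocks, which is (G3).

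Roles from different copies, or from the same original symbol, occupy disjoint intervals of blocks. For any other two roles, r common blocks yield an alternation of length r in the original sequence. So does an alternation of length r between their sets of blocks. This proves (G4) and the claim about the order. The sequence and the coloring can be found by exhaustive search. ∎

*Proof of the lower bounds in Theorem 1.2.* Apply Theorem 2.1 to the gadget of Lemma 4.1 with m = ⌊log log ν⌋. Since log q = α(ν)^{O(1)}, this takes time ν^{O(log\* ν)}. We have α(m) ≥ α(n) − O(1), where n is the number of objects. By (1), the gap Ω(k/log q) is Ω(τ_σ(n)) for σ = 3, 4, because β₁ and β₂ are bounded. For σ ≥ 5 it is at least τ_σ(n)^{1−o(1)}.

Order the ground set by listing all left copies and then all right copies, keeping the blocks of each copy together and in their order.

For part (a), take σ = s. The left and right halves of all the objects form a system of order s, and Proposition 4.1 applies.

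For part (b), take σ = s−1. We order the copies so that the objects themselves form a system of order s. Define two linear orders on the roles:

- r ≺ r′ if the last block containing exactly one of them contains r;
- r ≺′ r′ if the first block containing exactly one of them contains r′.

Both are lexicographic comparisons, and we break ties arbitrarily. Sort the right copies lexicographically by position using ≺. Sort the left copies in the same way using ≺′.

For two objects A and B, write down the symmetric difference as a word in the letters A and B. We must show that it has at most s+1 runs. If the objects share no copy, it has at most four.

Otherwise they share exactly one copy, which contributes a word w with at most σ+1 = s runs. Their other two copies contribute one run each, so we may assume that w is nonempty. If the shared copy is a left copy, then by (P) and the definition of ≺, the letter following w equals the last letter of w. If it is a right copy, then likewise the letter preceding w equals the first letter of w. In both cases there are at most s+1 runs, and Proposition 4.1 applies. ∎

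As in Section 3, these reductions also apply to quasi-polynomial algorithms, and a fixed m gives an arbitrarily large constant gap in polynomial time.

## 5. MATCHING ALGORITHMS

Fix c ≥ 1 and s ≥ 3. Throughout this section, each of the n input sets is a union of at most c members of one system of order s.

A pair of sets is *exposed* in a family if some point lies in these two sets and in no other. The *trace* of a family is the sequence that lists, for each point covered exactly once, the set covering it.

**Lemma 5.1.** *If the trace of every subfamily of a family has at most r runs, then the family has at most 8r exposed pairs. Consequently, any m input sets have at most 8c²λ_s(m) exposed pairs.*

*Proof.* Choose a witness point for each of the E exposed pairs, and keep each set with probability 1/2. With probability at least 1/8, two given consecutive witnesses are each covered once, by different sets. If E ≥ 1, some trace therefore has at least 1 + (E−1)/8 runs. This proves the first claim.

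Traces in a system of order s have order s, which settles the second claim for c = 1. In general, keep one random part of each set. An exposed pair remains exposed with probability at least 1/c². ∎

We use the natural linear program. It has a variable x_A ∈ [0,1] for each set, and the constraint Σ_{A∋p} x_A ≤ 1 for each point p. Two sets are *neighbors* if they intersect. For a feasible x and a subfamily 𝓕, let its *mass* be x(𝓕) = Σ_{A∈𝓕} x_A. Let e(𝓕) be the sum of x_A·x_B over all pairs of neighbors in 𝓕. The next lemma follows the sampling argument of [6].

**Lemma 5.2.** *e(𝓕) = O(β_s(n)·x(𝓕)), and also e(𝓕) = O((1+x(𝓕))^{3/2}).*

*Proof.* Sample each A ∈ 𝓕 with probability x_A/2, and let m be the size of the sample. By the constraint at a common point, two neighbors A and B are exposed in the sample with probability at least x_A·x_B/8. So e(𝓕) = O(E[λ_s(m)]) by Lemma 5.1. The first bound follows from λ_s(m) ≤ m·β_s(n). The second follows from λ_s(m) = O(m^{3/2}) and E[m²] ≤ (1+x(𝓕))². ∎

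### 5.1 Rounding

The following lemma is due to Martinsson and Steiner [17]. We give a discretized version of their proof, which makes the running time evident.

**Lemma 5.3.** *Let the vertices of a triangle-free graph be ordered so that each has at most D earlier neighbors, where D ≥ 2 is an integer. In polynomial time one can sample an independent set that contains each vertex with probability Ω((log D)/D).*

*Proof.* Give each vertex the initial weight w₀ = ⌊log D⌋/(8D), and process the vertices in order. At the turn of v, let p(v) be the largest number in {0, 1/2, 1/4, 1/8, …} that is at most its current weight w(v). Choose v with probability p(v). If v is chosen, set the weights of its later neighbors to zero. Otherwise divide them by 1−p(v). The chosen set is independent, and every weight is a martingale.

Fix v, and let S be its set of earlier neighbors. Consider the modified process in which the vertices of S are never chosen, while weights are updated as before. Put Π = ∏_{z∈S}(1−p(z)). A history up to the turn of v in which no vertex of S is chosen has true probability Π times its modified probability, and it gives w(v) = w₀/Π. Since p(v) ≥ w(v)/2 whenever w(v) ≤ 1,

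Pr[v is chosen] = E_mod[Π·p(v)] ≥ (w₀/2)·Pr_mod[w(v) ≤ 1].

The set S spans no edge, so the weights of its vertices remain martingales in the modified process. By Markov's inequality, Σ_{z∈S} p(z) ≤ 2Dw₀ with modified probability at least 1/2. In that case the inequality 1−p ≥ 4^{−p}, valid for p ∈ [0,1/2], gives 1/Π ≤ √D. Hence w(v) ≤ 1. So v is chosen with probability at least w₀/4. ∎

**Lemma 5.4.** *Let d ≥ 16, and suppose the sets are ordered so that the earlier neighbors of each set have mass at most d. In polynomial time one can sample a packing that contains each A with probability Ω(x_A(log d)/d).*

*Proof.* Keep each A with probability εd^{−3/4}x_A, for a small constant ε > 0. Discard every kept set that has more than D = ⌈d^{1/4}⌉ kept earlier neighbors, or two kept earlier neighbors that intersect.

By Markov's inequality and the second bound of Lemma 5.2, a kept set is discarded with probability at most ε + O(ε²) ≤ 1/2. The intersection graph of the remaining sets is triangle-free, and we apply Lemma 5.3 to it. The overall probability for A is Ω(d^{−3/4}x_A(log D)/D), as required. ∎

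### 5.2 Polynomial time

**Theorem 5.1.** *Weighted packing of unions of at most c members of a system of order s has a randomized polynomial-time O(τ_s(n))-approximation.*

*Proof.* Solve the linear program with the given weights, and drop the sets with x_A = 0. In any remaining subfamily 𝓕, the x-weighted average of the mass of a set's neighbors is 2e(𝓕)/x(𝓕) = O(β_s(n)). Repeatedly remove a set whose remaining neighbors have the least mass. The reverse order of removal satisfies Lemma 5.4 with d = O(β_s(n)). ∎

With Proposition 4.1, this gives the polynomial-time algorithms of Theorem 1.2.

For Theorem 1.1, suppose first that the polygons have a common interior point o. Sort P by angle around o, starting from a ray that avoids P∖{o}. Cut each polygon into at most c+1 triangles with apex o, none of which crosses this ray. On the common angular range of two such triangles, their outer sides change order at most once. On either side of that range, at most one of the triangles is present. So the triangles form a system of order 3, and Theorem 5.1 gives the ratio O(τ₃).

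In general, every polygon has an integer point in its interior, which we call its *anchor*. Divide the polygons into O(ρ²) classes according to their anchors modulo ⌈2ρ+1⌉. Within a class, polygons with different anchors are disjoint. Solve the instance of each anchor separately and return the best class. This completes the proof of Theorem 1.1.

### 5.3 Saving one order

**Theorem 5.2.** *Unweighted packing in a system of order s ≥ 3 has a randomized O(τ_{s−1}(n))-approximation whose running time is n^{O(log^{s−2} n)} times a polynomial in the input size.*

*Proof.* We may assume that no set is empty. Put L = ⌈log^{s−2} n⌉. Scan the points in order and divide them into *slabs*, closing a slab as soon as it wholly contains L disjoint sets. Adding a point increases the packing number by at most one, so no slab contains more than L disjoint sets. Let b ≤ n+1 be the number of slabs.

Call a set *short* if it lies in one slab, and *long* otherwise. Exhaustive search finds the slabs, and an optimal packing of the short sets, within the stated time. That packing has size at least (b−1)L. If b = 1 we are done.

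Otherwise, let x be an optimal fractional packing of the family 𝓕 of long sets, and put X = x(𝓕). If X ≤ bL, the short packing is a 3-approximation. So assume X > bL. We claim that

e(𝓕) = O(β_{s−1}(n)·X).  (2)

The *ends* of a set are its first and last points. Pairs in which one set contains an end of the other contribute at most 2X to e(𝓕).

Sample each long set A with probability x_A/10. Call a sampled set a *survivor* if no other sampled set contains one of its ends. Let A and B be neighbors, neither containing an end of the other, and fix a common point. With probability at least x_A·x_B/200, both are sampled and no third sampled set contains that point or one of their four ends. They are then exposed among the survivors.

By Lemma 5.1, it now suffices to show that the trace of any m survivors has O(β_{s−1}(n)(m+bL)) runs. Indeed, the expected number of survivors is at most X, and bL < X.

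Let m_i be the number of symbols of the trace in slab i. Keeping one occurrence of each symbol in each slab gives a sequence of order s that consists of b stretches of distinct symbols. Such a sequence has length O(m + b·log^{s−2} b) by [18, Lemma 3.3]. Hence Σ m_i = O(m+bL).

Both ends of a survivor appear in the trace, and they lie in different slabs. So every symbol of slab i also occurs in a later slab or in an earlier one. Those that occur later form a sequence of order s−1 inside the slab, since any alternation among them can be extended. The same holds for the remaining symbols. By Proposition 4.2, slab i has at most 2(s+1)·m_i·β_{s−1}(n) runs. Summing over i proves (2).

Put d = max(16, 4e(𝓕)/X), and discard the long sets whose neighbors have mass greater than d. This removes mass at most X/2. Lemma 5.4, with any order, then gives a packing of expected size Ω(X(log d)/d) = Ω(X/τ_{s−1}(n)). The optimum is at most X plus the size of the short packing, so the better of the two packings has the claimed ratio. ∎

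This completes the proof of Theorem 1.2.
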